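# Strong large deviations of the sample variance do not characterize normality

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the strong large deviation formula for the variance of a normal sample holds for any other parent distribution, and show that it does. We construct a smooth skewed density, not depending on the sample size $n$, under which every event determined by the sample variance has its normal-theory probability up to a factor $1+O(1/n)$, uniformly in the event. No non-normal parent achieves a uniform factor $1+o(1/n)$. For each member of an $L^1$-dense class of symmetric densities, the same construction gives infinitely many asymmetric parents with the same strong large deviations in the upper tail. In higher dimensions, at most one direction can be non-normal. If the sample covariance matrix satisfies the large deviation principle of a standard normal sample, then after a rigid motion the coordinates of the parent are independent and all but at most one are standard normal.

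**Keywords** Large deviations · Bahadur–Rao theorem · Sample variance · Characterization of normality · Wishart distribution · Heat equation

## 1 Introduction

Let $X_1,X_2,\dots$ be independent copies of a real random variable $X$, and consider the sample variance

$$Z_n=\frac{1}{n-1}\sum_{i=1}^n(X_i-\overline X_n)^2 .$$

If $X$ is normal with unit variance, then for $a>1$

$$\lim_{n\to\infty}\frac1n\log\mathbb P(Z_n\ge a)=-I_0(a),\qquad I_0(a)=\tfrac12(a-1-\log a); \tag{1}$$

see Sievers (1969). Joutard (2013, Example 2) sharpened this limit by means of a general theorem in the line of Bahadur and Rao (1960) and Chaganty and Sethuraman (1993). With $\tau_a=(a-1)/(2a)$ and $\sigma_a^2=2a^2$, that theorem gives

$$\mathbb P(Z_n\ge a)=\frac{\exp(-(n-1)I_0(a))}{\sigma_a\tau_a\sqrt{2\pi n}}\,[1+o(1)]. \tag{2}$$

For the sample mean of a variable with exponential moments, the rate function alone determines the parent law. It is therefore natural to ask whether (1), or at least (2), forces $X$ to be normal.

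The closest earlier work concerns the exact law of $Z_n$. Kagan et al. (1973) asked whether a chi-square law for $(n-1)Z_n$ at one sample size implies normality. Ruben (1974) proved this for $n=2$ and for symmetric parents, and Golikova and Kruglov (2015) proved it for infinitely divisible parents. Ruben (1975) and Bondesson (1977) showed that two sample sizes suffice. Ejsmont and Lehner (2017) found that the analogous statements fail in free probability. On the statistical side, normal-theory tests on variances are well known to be sensitive to the parent law (Box 1953).

We do not study a fixed sample size here. We fix the parent and show that the large deviation question has a negative answer, in a form much stronger than (2). Write $\mathbb P^0$ for probabilities under the standard normal parent. For every $\delta>0$ there is a parent with a smooth density and nonzero skewness such that

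$$\Big(1-\frac\delta n\Big)\mathbb P^0(Z_n\in E)\le \mathbb P(Z_n\in E)\le\Big(1+\frac\delta n\Big)\mathbb P^0(Z_n\in E) \tag{3}$$

for all $n\ge2$ and all Borel sets $E$. By the theorem of Ruben and Bondesson, the error for a non-normal parent cannot vanish at two sample sizes. We prove that $1/n$ is its smallest possible order. We then show that the corresponding problem for the sample covariance matrix has no solutions other than those obtained from dimension one by adding independent normal coordinates and applying a rigid motion.

The construction rests on the mean of the exponentially tilted parent, viewed as a function of the tilting parameter. We prescribe this function while keeping the rate function fixed, and recover the parent by solving a Cauchy problem for the heat equation along a curve.

Section 2 contains the results and three examples. The lemmas are established in Sect. 3 and the theorems are proved in Sect. 4.

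## 2 Main results

### 2.1 Notation and assumptions

We allow $X$ to take values in $\mathbb R^d$. For a symmetric matrix $T$, put

$$Q_n=\sum_{i=1}^n(X_i-\overline X_n)(X_i-\overline X_n)^\top,\qquad Z_n=\frac{Q_n}{n-1},\qquad M_n(T)=\mathbb E\exp(\operatorname{tr}TQ_n).$$

When $d=1$ we write $t$ for $T$. The letter $G$ denotes a standard normal variable, $\gamma$ its density, and $\gamma_v$ the density of $\sqrt v\,G$. Two assumptions will be used.

**(A.1)** There exists $\alpha>0$ such that $\mathbb E\exp(t|X|^2)<\infty$ for all $t<\alpha$.

**(A.2)** $d=1$ and the law of $X$ is not purely atomic.

Assume (A.1) and let $0\le T<\alpha\,\mathrm{Id}$. By Lemma 1 below, there is exactly one vector $m=m(T)$ for which the probability measure

$$\mathbb P_T(dx)=\exp\{(x-m)^\top T(x-m)-\varphi(T)\}\,\mathbb P(X\in dx) \tag{4}$$

has mean $m$, where $\varphi(T)$ is the normalizing constant. Moreover $n^{-1}\log M_n(T)\to\varphi(T)$. We call $m(\cdot)$ the *centre* of $X$. By uniqueness, the centre is constant if $X$ is symmetric about a point.

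We say that $X$ is *pseudo-normal* if its limiting cumulant generating function is that of the standard normal parent:

$$\lim_{n\to\infty}\frac1n\log M_n(T)=-\frac12\log\det(\mathrm{Id}-2T)\qquad\text{for } 0\le T<\tfrac12\mathrm{Id}. \tag{5}$$

### 2.2 Expansions and characterizations

The first result is preparatory. Expansions of this type are known for smooth functions of sample means (Iltis 1995; Andriani and Baldi 1997). What we need is the particular form of the constant, so we include a short proof.

**Theorem 1** *Let (A.1) and (A.2) hold. Then $\varphi''>0$ on $(0,\alpha)$. If $a=\varphi'(\tau_a)$ with $\tau_a\in(0,\alpha)$, then*

$$\mathbb P(Z_n\ge a)=\frac{\exp(-nI(a)+a\tau_a)}{\sigma_a\tau_a\sqrt{2\pi n(1+2a\tau_a)}}\,[1+o(1)], \tag{6}$$

*where $I(a)=a\tau_a-\varphi(\tau_a)$ and $\sigma_a^2=\varphi''(\tau_a)$.*

Since $\tau_a=I'(a)$ and $\sigma_a^2=1/I''(a)$, the right-hand side of (6) depends on the parent only through its rate function. The next theorem shows that the rate function need not determine the parent.

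**Theorem 2** *Let $f_0=r_0\gamma$ be a probability density, where $r_0(x)=\sum_{k=0}^Kc_k\cos(\omega_kx)$ and $\inf r_0>0$. Let $\psi\not\equiv0$ be a real $C^\infty$ function with compact support in $(0,\infty)$, and put*

$$\mu(v)=\varepsilon\int_0^\infty e^{-\lambda v}\psi(\lambda)\,d\lambda . \tag{7}$$

*For all small $\varepsilon>0$ there is a probability density $f=r\gamma$ satisfying*

$$\|(r-r_0)^{(l)}\|_\infty\le C_l\,\varepsilon,\qquad l=0,1,2,\dots, \tag{8}$$

*with $C_l$ independent of $\varepsilon$, such that $f$ and $f_0$ have the same function $\varphi$ on $[0,1/2)$, and the centre of $f$ is $m(t)=\mu(1/(1-2t))$.*

*The density $f$ is not symmetric about any point. For every $a$ greater than the common variance of $f$ and $f_0$, the ratio of the probabilities of $\{Z_n\ge a\}$ under $f$ and $f_0$ tends to $1$.*

Densities $f_0$ of this form are $L^1$-dense among even densities. Indeed, an even density can be approximated by $\gamma$ times a positive even continuous periodic function, to which Fejér's theorem applies.

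For the normal parent we obtain a uniform result, together with its optimality.

**Theorem 3** (i) *Take $r_0=1$ and fix $\psi$ in Theorem 2. Let $L_n$ be the density of $Z_n$ under $f$ divided by its density under $\gamma$. There exist $\varepsilon_0>0$ and $C$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge2$,*

$$\sup_{a>0}\Big|L_n(a)-1+\frac{(a-1)^3\mu'(a)^2}{3n}\Big|\le\frac C{n^2}. \tag{9}$$

*For each $\delta>0$, the inequalities (3) hold when $\varepsilon$ is small enough.*

(ii) *If $X$ is any real random variable such that*

$$\liminf_{n\to\infty}\;n\,\sup_{a>0}\Big|\frac{\mathbb P(Z_n\ge a)}{\mathbb P^0(Z_n\ge a)}-1\Big|=0,$$

*then $X$ is normal with unit variance.*

We now turn to $d\ge2$. Under the standard normal parent, $Z_n$ satisfies the large deviation principle (LDP) with speed $n$ and the Wishart rate function. This equals $\frac12(\operatorname{tr}S-\log\det S-d)$ for positive definite $S$, and $+\infty$ otherwise.

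**Theorem 4** *Let $d\ge2$. A random vector $X$ is pseudo-normal if and only if, after a translation and an orthogonal transformation, it has the law of $(Y,G_2,\dots,G_d)$, where the coordinates are independent, $Y$ is pseudo-normal and $G_2,\dots,G_d$ are standard normal. In particular, $X$ has this form whenever $Z_n$ satisfies the LDP with the Wishart rate function.*

For instance, a vector formed from two independent copies of a variable in Theorem 3(i) is not pseudo-normal.

### 2.3 Examples

*Example 1. The chi-square tail formula.* We first answer the question of the introduction.

**Corollary 1** *Under (A.2), the following are equivalent: (1) holds for all $a>1$; (2) holds for all $a>1$; $X$ is pseudo-normal. There are parents with these properties that have a smooth log-concave density and nonzero skewness.*

*Proof* If $X$ is pseudo-normal, Lemma 3 and Theorem 1 give (2), because $1+2a\tau_a=a$ and $e^{a\tau_a}/\sqrt a=e^{I_0(a)}$. Clearly (2) implies (1).

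Assume (1). By Lemma 3, (A.1) holds with $\alpha=1/2$. If $\varphi'(0)<1$, then $\mathbb P(Z_n\ge1)$ decays exponentially by Theorem 1, which contradicts $I_0(1+)=0$. Hence $\varphi'((0,1/2))\subset(1,\infty)$, and $I=I_0$ on this interval. Legendre duality gives (5).

Finally, take $r_0=1$ and $\psi\ge0$ in Theorem 2. By (8), $f$ is log-concave for small $\varepsilon$. By (10) below, its third cumulant is $m'(0)=2\mu'(1)<0$. □

*Example 2. Tests on variances.* Take independent samples of sizes $n_1,\dots,n_k\ge2$ from location-scale transforms of a density satisfying (3) with $\delta<1$. The likelihood ratios of the sample variances multiply. Hence every event determined by these variances has its normal-theory probability up to a factor between $\prod_j(1-\delta/n_j)$ and $\prod_j(1+\delta/n_j)$. This applies to the size and the power of the variance-ratio test and of Bartlett's test, however small the nominal level.

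*Example 3. The sample covariance matrix.* The exceptional direction in Theorem 4 does occur.

**Corollary 2** *Let $Y$ satisfy (3), and let $X=(Y,G_2,\dots,G_d)$ with independent coordinates and standard normal $G_j$. Then (3) holds for all Borel sets of symmetric matrices. In particular, $Z_n$ satisfies the LDP with the Wishart rate function.*

*Proof* The matrix $Q_n$ is the Gram matrix of the $d$ centred data columns. The last $d-1$ columns are independent standard normal vectors in the hyperplane $\{\sum x_i=0\}$, independent of the first column. By rotation invariance, the conditional law of $Q_n$ given $(Q_n)_{11}$ does not depend on the law of $Y$. □

## 3 Lemmas

Let $V,\kappa_3,\kappa_4$ be the covariance matrix and the third and fourth cumulant tensors of $\mathbb P_T$. Square brackets denote contraction, and $\partial_A$ is the derivative in $T$ in the direction of a symmetric matrix $A$.

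**Lemma 1** *Let (A.1) hold and $0\le T<\alpha\,\mathrm{Id}$. The centre $m(T)$ exists and is unique, and $n^{-1}\log M_n(T)\to\varphi(T)$. Near each such $T$, the functions $m$ and $\varphi$ are restrictions of real-analytic functions, and*

$$\partial_A\varphi=\operatorname{tr}AV,\qquad(\mathrm{Id}+2VT)\,\partial_Am=\kappa_3[A],\qquad\partial_AV=\kappa_4[A]+2VAV-2\kappa_3[T\partial_Am]. \tag{10}$$

*The functions $\varphi$ and $m$ together determine the law of $X$.*

*Proof* Let $\mathbb E_{T,m}$ refer to the law (4), normalized for an arbitrary $m$. This law, and the function $m\mapsto\log\mathbb E\exp\{(X-m)^\top T(X-m)\}$, depend only on the projection of $m$ on the range of $T$. On that range the function is strictly convex, and it tends to infinity by Jensen's inequality. Its gradient is $2T(m-\mathbb E_{T,m}X)$. So the equation $m=\mathbb E_{T,m}X$ has exactly one solution: the projection of $m$ must be the minimizer, and the equation then fixes the other component.

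The Jacobian of $m-\mathbb E_{T,m}X$ is $\mathrm{Id}+2VT$. It is invertible because $VT$ has nonnegative eigenvalues. Analyticity follows from the implicit function theorem.

With $S_n=n^{-1/2}\sum(X_i-m)$, we have $Q_n=\sum(X_i-m)(X_i-m)^\top-S_nS_n^\top$. Therefore

$$M_n(T)=e^{n\varphi(T)}\,\mathbb E_T\exp(-S_n^\top TS_n), \tag{11}$$

and the last expectation has a positive limit by the central limit theorem.

Put $\xi=X-m(T)$. Differentiating the normalization in (4) and using $\mathbb E_T\xi=0$ gives $\partial_A\varphi=\operatorname{tr}AV$. For a polynomial $F$,

$$\partial_A\mathbb E_TF(\xi)=\operatorname{Cov}_T\big(F(\xi),\,\xi^\top A\xi-2\xi^\top T\partial_Am\big)-\mathbb E_T\nabla F(\xi)\cdot\partial_Am . \tag{12}$$

The choices $F(\xi)=\xi_i$ and $F(\xi)=\xi_i\xi_j$ give the rest of (10).

If $F$ is a monomial of degree $k\ge1$, then (12) expresses the central moments of order $k+2$ through $m$ and the central moments of order at most $k+1$, as functions of $T$. By induction, $\varphi$ and $m$ determine all moments of $\mathbb P_T$. This law has exponential moments, so it is determined, and (4) then determines the law of $X$. □

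**Lemma 2** *Let $d=1$, let (A.1) hold and let $0<t<\alpha$. With $\beta=2t/(1+2t\varphi'(t))$,*

$$M_n(t)=\frac{e^{n\varphi(t)}}{\sqrt{1+2t\varphi'(t)}}\Big[1+\frac{\beta^2(\varphi''(t)-2\varphi'(t)^2)}{8n}-\frac{\beta^3\kappa_3^2}{12n}+o\Big(\frac1n\Big)\Big]. \tag{13}$$

*Suppose further that $X$ is pseudo-normal and $t<1/2$. Write $v=1/(1-2t)$ and $m(t)=\mu(v)$. Then*

$$\frac{M_n(t)}{v^{(n-1)/2}}=1-\frac{(v-1)^3\mu'(v)^2}{3n}+o\Big(\frac1n\Big). \tag{14}$$

*Proof* For $|u|\le n^{1/6}$,

$$\mathbb E_te^{iuS_n}=e^{-Vu^2/2}\Big[1+\frac{\kappa_3(iu)^3}{6\sqrt n}+\frac1n\Big(\frac{\kappa_4u^4}{24}-\frac{\kappa_3^2u^6}{72}\Big)\Big]+O\big(n^{-3/2}(1+|u|^9)\big).$$

We integrate against $\gamma_{2t}(u)\,du$. The region $|u|>n^{1/6}$ is negligible, and we obtain

$$\mathbb E_te^{-tS_n^2}=(1+2tV)^{-1/2}\Big[1+\frac1n\Big(\frac{\kappa_4\beta^2}{8}-\frac{5\kappa_3^2\beta^3}{24}\Big)+o\Big(\frac1n\Big)\Big].$$

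By (10), $V=\varphi'$ and $\kappa_4=\varphi''-2\varphi'^2+\beta\kappa_3^2$. With (11), this proves (13).

In the pseudo-normal case, $\varphi'=1+2t\varphi'=v$, $\varphi''=2v^2$, $\beta=(v-1)/v^2$ and $\kappa_3=v\,m'(t)=2v^3\mu'(v)$. This gives (14). □

**Lemma 3** *Assumption (A.1) holds with $\alpha=1/2$ under either of the following conditions.*

(a) *For every $t<1/2$, $M_n(t\,\mathrm{Id})$ is finite for infinitely many $n$.*

(b) *For every $a>d$, $\limsup_n n^{-1}\log\mathbb P(\operatorname{tr}Z_n\ge a)\le-d\,I_0(a/d)$.*

*Proof* Let $X'_n$ be the mean of $X_2,\dots,X_n$. Then $\operatorname{tr}Q_n\ge(1-1/n)|X_1-X_n'|^2$. Under (a), Fubini's theorem gives, for arbitrarily large $n$, a point $c$ with $\mathbb E\exp\{t(1-1/n)|X-c|^2\}<\infty$. The claim follows.

Under (b), the bound $\operatorname{tr}Q_n\ge|X_1-X_2|^2/2$ shows first that $\mathbb E|X|<\infty$. So there is a $K$ with $\mathbb P(|X_n'|\le K)\ge1/2$ for all $n$, and

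$$\mathbb P(|X|\ge\sqrt{na}+K)\le2\,\mathbb P(\operatorname{tr}Z_n\ge a).$$

Hence $\limsup_{x\to\infty}x^{-2}\log\mathbb P(|X|\ge x)\le-d\,I_0(a/d)/a$. The right-hand side tends to $-1/2$ as $a\to\infty$. □

The next lemma solves the heat equation with data on a curve. The power series in its proof is classical for the non-characteristic Cauchy problem and the inverse Stefan problem; see Hill (1967) and Cannon (1984). We sum it in a form that is bounded on the whole real line, which is what will make the density positive.

**Lemma 4** *Let $r_0$ and $\mu$ be as in Theorem 2, and put*

$$y(v)=(1-v)\mu(v),\qquad b_0(v)=\mathbb E\,r_0(\sqrt v\,G),\qquad b=b_0\,e^{y\mu/2}.$$

*For small $\varepsilon$ there is a real function $r$ satisfying (8) such that $w(v,x)=\mathbb E\,r(x+\sqrt v\,G)$ satisfies*

$$w(v,y(v))=b(v),\qquad\partial_xw(v,y(v))=\mu(v)b(v),\qquad v>0. \tag{15}$$

*Proof* Let $\mathcal B$ be the space of functions $F(v)=\int_{[0,\infty)}e^{-\lambda v}\widehat F(d\lambda)$, where $\widehat F$ is a real signed measure with $\|F\|=\int e^{2\lambda}|\widehat F|(d\lambda)<\infty$. Products correspond to convolutions, so $\mathcal B$ is a Banach algebra. Let $\lambda_0=\min\operatorname{supp}\psi>0$, and let $\mathcal B_0$ be the ideal of those $F$ for which $\widehat F$ is carried by $[\lambda_0,\infty)$.

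By integration by parts, $y$ is the Laplace transform of $\varepsilon(\psi-\psi')$. Thus $\mu,y,y'$ belong to $\mathcal B_0$ and have norm $O(\varepsilon)$. Also $b_0(v)=\sum c_ke^{-\omega_k^2v/2}$ belongs to $\mathcal B$. It follows that $\|b-b_0\|=O(\varepsilon^2)$, and that $\tilde b=b(\mu+2y')$ belongs to $\mathcal B_0$ and has norm $O(\varepsilon)$.

Assume $\|y\|\le1/2$. Writing $\omega=\sqrt{2\lambda}$, define for $v\ge0$

$$w(v,x)=\sum_{j\ge0}\frac{(-\partial_x)^j}{j!}\Big[\int\cos(\omega x)\,e^{-\lambda v}\,\widehat{by^j}(d\lambda)+\int\frac{\sin(\omega x)}{\omega}\,e^{-\lambda v}\,\widehat{\tilde by^j}(d\lambda)\Big]. \tag{16}$$

We have $\omega^{j+l}/j!\le\omega^le^\omega\le C'_le^{2\lambda}$, and $\omega\ge\sqrt{2\lambda_0}$ in the second integral. Hence the $l$-th derivative in $x$ of the $j$-th term is at most $C_l''(\|b\|+\|\tilde b\|)\|y\|^j$ in absolute value, for all real $x$ and $v\ge0$.

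Put $r=w(0,\cdot)$. The contribution of $b_0$ to the term $j=0$ is $r_0$. All other contributions add up to $O(\varepsilon)$, as do their derivatives of any fixed order. This proves (8). Since $\mathbb E\,e^{i\omega\sqrt vG}=e^{-\lambda v}$, we also have $w(v,x)=\mathbb E\,r(x+\sqrt v\,G)$.

Now expand the sine and cosine in (16) in powers of $x$. The bound $e^{\omega|x|}\omega^j/j!\le C(x)e^{2\lambda}$ gives absolute convergence, locally uniformly in complex $x$. Multiplication by $-\omega^2$ corresponds to $2\partial_v$. Summing first over $j$ by the binomial formula, we get

$$w(v,x)=\sum_{k\ge0}(2\partial_v)^k\Big[b(v)\frac{(x-y(v))^{2k}}{(2k)!}+\tilde b(v)\frac{(x-y(v))^{2k+1}}{(2k+1)!}\Big].$$

A term vanishes at $x=y(v)$ whenever the power of $x-y(v)$ exceeds the number of derivatives applied to it. Thus, on this curve, $w=b$ and $\partial_xw=\tilde b-2by'=\mu b$. □

For the uniform expansion we need a second change of measure. For $\rho$ close to $1$ in the Banach space $C_b(\mathbb R)$, consider the probability densities

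$$p_\rho(z)=\rho(z)\gamma(z)\exp\{\theta_1z+\theta_2(z^2-1)-J\}.$$

The normalizing constant $J$ is analytic in $(\rho,\theta)$ near $(1,0)$. At that point its gradient in $\theta$ vanishes and its Hessian in $\theta$ is $\operatorname{diag}(1,2)$. The implicit function theorem gives an analytic function $\theta(\rho)$ for which $p_\rho$ has mean $0$ and variance $1$. By strict convexity, no other $\theta$ has this property. We always use this choice of $\theta$, and we write $J(x,v)$ for the value of $J$ when $\rho(z)=r(x+\sqrt v\,z)$.

**Lemma 5** *There are constants $\eta>0$, $n_0$ and $C$ with the following property. Let $f=r\gamma$ be a density with $\|(r-1)^{(l)}\|_\infty\le\eta$ for $0\le l\le7$. Let $\ell_n$ be the density of $Q_n/n$ under $f$ divided by its density under $\gamma$. Then $x\mapsto J(x,v)-x^2/2$ is strictly concave. If $\Psi(v)$ is its maximum, then*

$$\Big|e^{-n\Psi(v)}\ell_n(v)-A(v)-\frac{B(v)}n\Big|\le\frac C{n^2},\qquad v>0,\ n\ge n_0, \tag{17}$$

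*for some bounded real-analytic functions $A$ and $B$ on $(0,\infty)$.*

*Proof* For small $\eta$ and $\|\rho-1\|_\infty\le\eta$, we have $ce^{-z^2}\le p_\rho(z)\le c'e^{-z^2/4}$ with absolute constants $c,c'>0$. Let $\Phi_\rho$ be the characteristic function of the centred vector $(z,z^2-1)$ under $p_\rho$.

The upper bound controls all moments of this vector uniformly in $\rho$. The lower bound shows that $p_\rho$ contains a fixed Gaussian component. So the covariance matrix is uniformly positive definite, and $\sup_\rho\sup_{|u|\ge u_0}|\Phi_\rho(u)|<1$ for every $u_0>0$.

For two independent variables with density $p_\rho$, the density of $(z_1+z_2,\,z_1^2+z_2^2)$ at $(s,q)$ is at most $c'^2e^{-q/4}(2q-s^2)^{-1/2}$, on the set $2q>s^2$. This function is in $L^{3/2}$. By the Hausdorff–Young inequality, $\sup_\rho\int|\Phi_\rho|^6<\infty$.

Let $g_{n,\rho}$ be the density of $n^{-1/2}\sum_{i\le n}(z_i,z_i^2-1)$. For $n\ge 6$,

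$$g_{n,\rho}(0)=(2\pi)^{-2}\int\Phi_\rho(u/\sqrt n)^n\,du.$$

By the preceding bounds, the region $|u|\ge u_0\sqrt n$ contributes an exponentially small amount, uniformly in $\rho$. In the remaining region we use the Edgeworth expansion of the characteristic function (Bhattacharya and Rao 1976, Sect. 9), whose remainder depends only on the moment and covariance bounds. The terms of order $n^{-1/2}$ and $n^{-3/2}$ are odd in $u$ and integrate to zero. Hence, uniformly in $\rho$,

$$g_{n,\rho}(0)=a_0(\rho)+a_1(\rho)/n+O(n^{-2}),$$

where $a_0>0$ and $a_1$ are analytic functions of finitely many moments of $p_\rho$.

On the sphere $\{\sum z_i=0,\ \sum z_i^2=n\}$ we have $\prod\rho(z_i)\gamma(z_i)=e^{nJ}\prod p_\rho(z_i)$. The average of $\prod\rho(z_i)$ over this sphere is therefore $e^{nJ}g_{n,\rho}(0)/g_{n,1}(0)$.

Now $\ell_n(v)$ is the conditional expectation of $\prod r(X_i)$ given $Q_n=nv$, under $\mathbb P^0$. Under that conditional law, $X_i=\overline X_n+\sqrt v\,z_i$, where $z$ is uniform on the sphere and independent of $\overline X_n\sim\mathcal N(0,1/n)$. Consequently,

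$$\ell_n(v)=\sqrt{\frac n{2\pi}}\int e^{n(J(x,v)-x^2/2)}\Big[A_0(x,v)+\frac{A_1(x,v)}n+O(n^{-2})\Big]dx, \tag{18}$$

where $A_0$ and $A_1$ are bounded analytic functions of $\rho=r(x+\sqrt v\,\cdot)$.

The map $x\mapsto r(x+\sqrt v\,\cdot)$ is a $C^6$ curve in $C_b(\mathbb R)$ whose first six derivatives have norm at most $\eta$, *for every* $v>0$. Thus the $x$-derivatives of $J,A_0,A_1$ of orders $1$ to $6$ are $O(\eta)$, uniformly in $(x,v)$. For small $\eta$, the phase in (18) has second derivative in $[-3/2,-1/2]$ everywhere. Laplace's method at its unique maximizer $x(v)$ gives (17), with bounded $A,B$ and a uniform remainder.

Finally, the substitution $u=x+\sqrt v\,z$ moves the dependence on $(x,v)$ from the bounded function $r$ to a Gaussian factor. So the integrals defining $J$ and the moments of $p_\rho$ are real-analytic in $(x,v,\theta)$ for $v>0$. By the implicit function theorem, $J,A_0,A_1$ and $x(v)$ are real-analytic, and hence so are $A$ and $B$. □

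The last lemma is the main step towards Theorem 4. For functions of a symmetric matrix $W$, let $\partial_{kl}$ be the derivative in the direction $(e_ke_l^\top+e_le_k^\top)/2$. Condition (b) below has the form of the associativity equations (Dubrovin 1996), with the variable $W$ in place of the inverse metric.

**Lemma 6** *Let $d\ge2$. Let $m$ be an $\mathbb R^d$-valued real-analytic function on the cone of positive definite $d\times d$ matrices, given near $W=0$ by a convergent power series. Suppose that*

(a) *$C_{akl}=\partial_{kl}m_a$ is symmetric in $a,k,l$;*

(b) *$\sum_{a,b}C_{ija}W_{ab}C_{bkl}$ is symmetric in $i,j,k,l$.*

*Then, in suitable orthonormal coordinates, $m_2,\dots,m_d$ are constant and $m_1$ depends only on $W_{11}$.*

*Proof* The conditions are preserved by orthogonal changes of coordinates, by adding a constant to $m$, and by multiplying $m$ by a scalar. We may assume that $m(0)=0$ and $m\not\equiv0$. By (a), every derivative $\partial_{k_1l_1}\cdots\partial_{k_jl_j}m_a$ is symmetric in all its indices. In particular,

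$$\Box_{bc}m_a=0,\qquad\text{where }\ \Box_{bc}=\partial_{11}\partial_{bc}-\partial_{1b}\partial_{1c}. \tag{19}$$

*Step 1: the leading term.* Let $p\ge1$ be the degree of the lowest homogeneous part of $m$. This part is $E[W,\dots,W]$ for a nonzero symmetric tensor $E$ of order $N=2p+1$. Let $P(u)=E[u,\dots,u]$ be the associated form of degree $N$, and let $H(u)$ be its Hessian.

The part of (b) of degree $2p-1$, evaluated at $W=uu^\top$, says that $H_{ij}H_{kl}$ is symmetric in all indices. So $H$ has rank at most one. Euler's identities read $Hu=(N-1)\nabla P$ and $u^\top Hu=N(N-1)P$. On the nonempty open set where $P>0$, they give

$$H=\frac{N-1}{N}\,\frac{\nabla P\,\nabla P^\top}{P}.$$

This means that the Hessian of $P^{1/N}$ vanishes. Hence $P$ is the $N$-th power of a linear form. After an orthogonal transformation and a scaling, the lowest part of $m$ is $W_{11}^pe_1$.

*Step 2: the differential of $m$ has rank at most one.* We work with formal sums $\sum_{j\ge j_0}F_j$, where $F_j$ is homogeneous of degree $j$ and is a polynomial in $1/W_{11}$ and the entries of $W$. The *order* of such a sum is the degree of its lowest nonzero part. By the binomial series, $m_1=s^p$ for an invertible sum $s$ with lowest part $W_{11}$. In this step the indices $a,b,c$ are at least $2$.

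The vector $(m_2,\dots,m_d)$ has order greater than $p$. If its lowest part depends only on $W_{11}$, that part is a constant vector times $W_{11}^j$. We then subtract the same vector times $s^j$, and repeat. If this process reaches zero or never stops, each $m_a$ is a formal power series in $s$, and so $dm_a\wedge dm_1=0$. Otherwise

$$m_a=F_a(s)+g_a,$$

where each $F_a$ is a polynomial divisible by $s^{p+1}$, and the lowest part $(h_a)$ of the vector $(g_a)$ has degree $q>p$ and does not depend on $W_{11}$ alone. We show that this is impossible.

Let a dot denote the operator $(ps^{p-1})^{-1}d/ds$. Then $\dot F_a$ has order at least $1$, and $\ddot F_a$ has order at least $1-p$. Regard $C$ as a trilinear form and put $z_a=e_a-\dot F_ae_1$. Then

$$C(z_a,e_k,e_l)=\partial_{kl}g_a,$$

which has order at least $q-1$. By (b),

$$C(z_a,z_b,\cdot)^\top W\,C(e_1,e_1,\cdot)=C(z_a,e_1,\cdot)^\top W\,C(z_b,e_1,\cdot).$$

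The right-hand side has order at least $2q-1>p+q-1$. So the part of degree $p+q-1$ on the left vanishes, that is,

$$\sum_{l=1}^dW_{1l}\,\partial_{bl}h_a=0 .$$

Thus $h_a$ is invariant under the maps $W\mapsto(\mathrm{Id}+\tau e_be_1^\top)W(\mathrm{Id}+\tau e_1e_b^\top)$, $\tau\in\mathbb R$. These maps reduce any $W$ with $W_{11}\ne0$ to block diagonal form. Hence

$$h_a(W)=\Gamma_a(W_{11},W^\circ),\qquad W^\circ_{bc}=W_{bc}-W_{1b}W_{1c}/W_{11}, \tag{20}$$

where $\Gamma_a$ is a polynomial in $W_{11}$, $1/W_{11}$ and the entries of $W^\circ$.

Next, (19) applied to $m_a$ and to $m_1$ gives

$$0=\ddot F_a\,(C_{111}C_{1bc}-C_{11b}C_{11c})+\Box_{bc}g_a .$$

The minor in parentheses is unchanged when $e_b,e_c$ are replaced by $z_b,z_c$. So it has order at least $p+q-2$, and the first term has order at least $q-1$. The part of degree $q-2$ therefore gives $\Box_{bc}h_a=0$. By (20), at a block diagonal matrix this equation reads

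$$\Big(\partial_{11}+\frac1{2W_{11}}\Big)\partial_{bc}\Gamma_a=0 .$$

The operator in parentheses sends $W_{11}^j$ to $(j+\frac12)W_{11}^{j-1}$. Only integer exponents $j$ occur, so $\partial_{bc}\Gamma_a=0$ for all $a,b,c$. Then $(h_a)$ depends on $W_{11}$ alone, a contradiction.

We conclude that $dm_a\wedge dm_1=0$ near $0$, and hence on the whole cone by analyticity.

*Step 3: the image of $m$ lies on a line.* Choose a point of the cone where $C_{111}\ne0$, and a box of local coordinates around it in which $m_1$ is one of the coordinates. By Step 2, $m$ is a function of $m_1$ in this box. Put $\nu=dm/dm_1$, so that $\nu_1=1$. By (a),

$$C_{1kl}=C_{k1l}=\nu_kC_{11l}=\nu_k\nu_lC_{111},\qquad\text{that is,}\qquad dm_1=C_{111}\,\nu^\top(dW)\,\nu .$$

The vector $\nu$ is constant on each level set of $m_1$ in the box. So each level set is an open piece of a hyperplane $\{\nu^\top W\nu=c\}$ with $c>0$. By analyticity, $m_1$ is constant on the whole intersection of this hyperplane with the cone, which is convex.

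Suppose two levels had different vectors $\nu$. These vectors would be linearly independent, since both have first coordinate $1$. The two hyperplanes would then meet inside the cone, and $m_1$ would take two values at one point. So $\nu$ is constant.

Hence $m=m_1\nu$ on the cone, and Step 1 forces $\nu=e_1$. Finally, $\partial_{al}m_1=\partial_{1l}m_a=0$ for $a\ge2$. □

## 4 Proofs

*Proof of Theorem 1.* Fix $t\in(0,\alpha)$ and put $a=\varphi'(t)$ and $m=m(t)$. Under $\mathbb P_t$, the vector $(X-m,\,(X-m)^2-a)$ is centred, with covariance matrix

$$\Sigma=\begin{pmatrix}a&\kappa_3\\ \kappa_3&\zeta\end{pmatrix},\qquad\zeta=\kappa_4+2a^2 .$$

A nonconstant polynomial takes values in a given arithmetic progression only on a countable set. By (A.2), $\Sigma$ is therefore nonsingular, and the characteristic function of the vector has modulus less than $1$ away from the origin. By (10),

$$(1+2ta)\,\varphi''(t)=\zeta+2t\det\Sigma>0. \tag{21}$$

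Put $U_n=\sum\{(X_i-m)^2-a\}$. Since $Q_n=U_n+na-S_n^2$,

$$\mathbb P(Z_n\ge a)=e^{-nI(a)}\,\mathbb E_t\big[e^{-tU_n};\ U_n\ge S_n^2-a\big].$$

We use the local limit theorem of Stone (1965). It concerns centred i.i.d. vectors in $\mathbb R^k$ with nonsingular covariance matrix $\Sigma$ and the above property of the characteristic function. For fixed $h>0$, it states that the sum of $n$ of them lies in $x+[0,h)^k$ with probability $h^kn^{-k/2}\gamma_\Sigma(x/\sqrt n)+o(n^{-k/2})$, uniformly in $x$. Here $\gamma_\Sigma$ is the $\mathcal N(0,\Sigma)$ density.

Summing over $O(\sqrt n)$ squares, we see that $\sqrt n$ times the law of $(S_n,U_n)$ converges vaguely to $\gamma_\Sigma(s,0)\,ds\,du$. The sets $\{s^2-a\le u\le K\}$ are compact and have null boundaries. The case $k=1$ gives $\sup_u\mathbb P_t(u\le U_n<u+1)=O(n^{-1/2})$, so the region $U_n>K$ contributes $O(e^{-tK}n^{-1/2})$. Hence

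$$\sqrt n\,e^{nI(a)}\,\mathbb P(Z_n\ge a)\longrightarrow\frac{e^{ta}}t\int e^{-ts^2}\gamma_\Sigma(s,0)\,ds=\frac{e^{ta}}{t\sqrt{2\pi(\zeta+2t\det\Sigma)}} .$$

Together with (21), this is (6). □

*Proof of Theorem 2.* Take $r$ from Lemma 4. By (8), $r$ is bounded, and it is positive for small $\varepsilon$. Since $y(1)=0$,

$$\int r\gamma=w(1,0)=b_0(1)=1 .$$

So $f=r\gamma$ is a density satisfying (A.1) with $\alpha=1/2$.

Let $t<1/2$ and $v=1/(1-2t)$, and evaluate $\mu$ and $y$ at $v$. Completing the square gives

$$e^{t(x-\mu)^2}f(x)=\sqrt v\,e^{-y\mu/2}\,r(x)\,\gamma_v(x-y). \tag{22}$$

By (15), the total mass of (22) is $\sqrt v\,b_0(v)$. After normalization, its mean is

$$y+v\,\frac{\partial_xw(v,y)}{w(v,y)}=y+v\mu=\mu .$$

Thus $m(t)=\mu(v)$ and $\varphi(t)=\log(\sqrt v\,b_0(v))$ for $0\le t<1/2$. The density $f_0$ is even, so its centre is $0$, and the same calculation gives it the same function $\varphi$.

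The function $\mu$ is analytic, is not identically zero, and tends to $0$ at infinity. So the centre of $f$ is not constant, and $f$ is not symmetric.

Finally, $\varphi'(0)$ is the variance of both densities, and $\varphi(t)\to\infty$ as $t\uparrow1/2$. Hence $\varphi'$ maps $(0,1/2)$ onto $(\varphi'(0),\infty)$, and Theorem 1 gives the last assertion. □

*Proof of Theorem 3.* (i) By (8), Lemma 5 applies for small $\varepsilon$. We identify $\Psi$, $A$ and $B$.

Fix $v>0$ and put $t=(v-1)/(2v)$, which may be negative. Here $b_0=1$. The calculation following (22) shows that

$$\log\int e^{t(x-\mu)^2}f(x)\,dx=\tfrac12\log v,$$

and that the tilted law has mean $\mu$. Differentiate this identity in $t$. The term containing $d\mu/dt$ vanishes, so the tilted law has variance $v$.

By (22), its standardized density is proportional to $r(\mu+\sqrt v\,z)\gamma(z)e^{-\sqrt v\mu z}$. Therefore, at $x=\mu$, we have $\theta=(-\sqrt v\mu,\,0)$ and

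$$e^{J(\mu,v)}=e^{v\mu^2/2}\,w(v,y)=e^{\mu^2/2}.$$

The normalizing constant $J$ is stationary in $\theta$. So an integration by parts gives

$$\partial_xJ=-v^{-1/2}\int\{\theta_1+(2\theta_2-1)z\}\,p_\rho(z)\,dz=-\theta_1/\sqrt v,$$

which equals $\mu$ at $x=\mu$. Hence $x=\mu$ maximizes the concave function $J(x,v)-x^2/2$, and $\Psi(v)=0$.

For $v>1$, the exponential change of measure for the chi-square law gives

$$\frac{M_n(t)}{v^{(n-1)/2}}=\mathbb E\,\ell_n\big(v\chi^2_{n-1}/n\big).$$

By (14), (17) and bounded convergence, $A(v)=1$ for $v>1$. By analyticity, $A\equiv1$. We now subtract $1$ from both sides and multiply by $n$. The same argument gives

$$B(v)=-\tfrac13(v-1)^3\mu'(v)^2,$$

first for $v>1$ and then for all $v>0$.

We have $L_n(a)=\ell_n((n-1)a/n)$. The derivatives of $\mu$ decay exponentially, so $vB'(v)$ is bounded and $B((n-1)a/n)=B(a)+O(1/n)$ uniformly in $a$. This proves (9) for $n\ge n_0$. Since $L_n$ is a conditional expectation of $\prod r(X_i)$, we also have

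$$\|L_n-1\|_\infty\le(1+C_0\varepsilon)^n-1, \tag{23}$$

which covers the remaining $n$ after enlarging $C$.

By (9), $n\|L_n-1\|_\infty\le C'\varepsilon^2+C/n$. Given $\delta$, choose $N\ge 2C/\delta$. For small $\varepsilon$ we then have $n\|L_n-1\|_\infty\le\delta$ for all $n\ge N$, and by (23) also for $n<N$. This is (3).

(ii) Let $\delta_n$ be the supremum in the statement, and restrict attention to a subsequence along which $n\delta_n\to0$. From

$$M_n(t)=1+\int_0^\infty te^{tq}\,\mathbb P(Q_n\ge q)\,dq$$

we get $|M_n(t)v^{-(n-1)/2}-1|\le\delta_n$ for $0\le t<1/2$, where $v=1/(1-2t)$. By Lemmas 3 and 1, $X$ is pseudo-normal. By (14), its centre is a constant $c$. The law $\mathcal N(c,1)$ has the same function $\varphi$ and the same centre, so it is the law of $X$ by Lemma 1. □

*Proof of Theorem 4.* First let $X=(Y,G_2,\dots,G_d)$ be as in the statement, and write

$$T=\begin{pmatrix}T_{11}&u^\top\\ u&T'\end{pmatrix},\qquad t=T_{11}+2u^\top(\mathrm{Id}-2T')^{-1}u .$$

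If $0\le T<\frac12\mathrm{Id}$, then $\det(\mathrm{Id}-2T)=(1-2t)\det(\mathrm{Id}-2T')$ and $0\le t<1/2$. Express the centred data columns in an orthonormal basis of $\{\sum x_i=0\}$, and integrate out the normal coordinates. This gives

$$M_n(T)=\det(\mathrm{Id}-2T')^{-(n-1)/2}\,M_n^Y(t),$$

where $M_n^Y$ is the function $M_n$ of $Y$. So (5) holds. Condition (5) is invariant under translations and orthogonal transformations, which proves sufficiency.

Conversely, let $X$ be pseudo-normal. By Lemmas 3 and 1, $V=(\mathrm{Id}-2T)^{-1}$. Thus $\mathrm{Id}+2VT=V$ and $\partial_AV=2VAV$. We use the variable $W=V-\mathrm{Id}=2VT$. It ranges over the positive semidefinite cone, and the change of variable is analytic in both directions, also near $0$. The identities (10) become

$$\partial_Am=V^{-1}\kappa_3[A],\qquad(\kappa_4)_{ijkl}=\sum_{a,b}(\kappa_3)_{ija}\,(V^{-1}WV^{-1})_{ab}\,(\kappa_3)_{bkl}.$$

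Since $dT=\frac12V^{-1}(dW)V^{-1}$, the first identity shows that the derivative of $m$ with respect to $W$ is the symmetric tensor

$$C(u_1,u_2,u_3)=\tfrac12\,\kappa_3(V^{-1}u_1,V^{-1}u_2,V^{-1}u_3).$$

The second identity gives

$$4\,C(u_1,u_2,\cdot)^\top W\,C(u_3,u_4,\cdot)=\kappa_4(V^{-1}u_1,\dots,V^{-1}u_4),$$

which is symmetric in $u_1,\dots,u_4$. So Lemma 6 applies. After an orthogonal transformation and a translation, $m_2=\dots=m_d=0$ and $m_1$ depends only on $W_{11}$.

Let $Y$ be the first coordinate of $X$. Taking $T=te_1e_1^\top$ in (5) shows that $Y$ is pseudo-normal. By the first part of the proof, so is $\widetilde X=(Y,G_2,\dots,G_d)$, where the coordinates are independent. Let $\widetilde m$ be its centre. For $b\ge2$, integration by parts in $x_b$ under the tilted law of $\widetilde X$ gives

$$\widetilde m_b=2\,\widetilde{\mathbb E}_T\big(T(\widetilde X-\widetilde m)\big)_b=0 .$$

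The derivative of $\widetilde m$ with respect to $W$ is also a symmetric tensor. Hence $\widetilde m_1$ depends only on $W_{11}$.

At $T=te_1e_1^\top$, both $m_1$ and $\widetilde m_1$ equal the centre of $Y$ at $t$. Along this ray, $W_{11}=2t/(1-2t)$ takes every nonnegative value. By continuity up to the boundary of the cone, $m=\widetilde m$. Lemma 1 now shows that $X$ and $\widetilde X$ have the same law.

Finally, suppose that $Z_n$ satisfies the LDP with the Wishart rate function. The upper bound for the closed set $\{\operatorname{tr}S\ge a\}$ is condition (b) of Lemma 3, so (A.1) holds with $\alpha=1/2$. Let $0\le T<\frac12\mathrm{Id}$. By Lemma 1, $n^{-1}\log M_n(cT)$ is bounded for some $c>1$. This is the moment condition in Varadhan's lemma (Dembo and Zeitouni 1998, Theorem 4.3.1), which gives

$$\lim_{n\to\infty}\frac1n\log M_n(T)=\sup_{S>0}\Big\{\operatorname{tr}TS-\frac12(\operatorname{tr}S-\log\det S-d)\Big\}=-\frac12\log\det(\mathrm{Id}-2T).$$

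Thus $X$ is pseudo-normal. □
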